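\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Monotone Convergence of Safety Policy Iteration without Contraction
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Policy iteration on a discounted safety value function computes the states from which a controller can stay safe against every disturbance. Li, Hu, Li, Cheng and Wang proved its monotone convergence using a contraction estimate, Banach's fixed point theorem and limits of operator iterates. This paper proves the same theorem, for every discount factor and every tie-breaking rule, with none of these tools. The proof rests on one observation: whenever a successor pulls down the safety value of a state, that successor has a strictly smaller value. Looking at the lowest offending state then shows both that policy evaluation has a unique solution and that policy improvement cannot lower a value. The same observation gives a stronger conclusion. On $n$ states the iteration is exact after at most $n-1$ improvements, whatever the discount factor, and an example attains this bound.
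\end{abstract}

\section{Introduction}

A controller that faces disturbances can guarantee a state constraint only from certain initial states, which form the maximal robust invariant set. Fisac et al. \cite{fisac} introduced a discounted safety backup that brings such questions within reach of reinforcement learning. Li et al. \cite{source} apply it to a game between control and disturbance. Their main result \cite[Theorem 3]{source} is that, on finite state and action spaces, policy iteration converges monotonically to the fixed point of the optimal safety operator.

Existing proofs of results of this kind fall into two groups. The first follows Denardo \cite{denardo}. One shows that the operators are monotone contractions, obtains their fixed points from Banach's theorem, and compares the fixed points by iterating an inequality and passing to the limit. This is the route of \cite{source}, of its companion \cite{dual}, and of a recent exposition of robust Markov decision processes \cite{grand}. Theiler and Kantaros \cite[Theorem 1]{theiler} derive a comparison result for the safety backup in the same way. The second group starts from a comparison principle, as is usual for discretized Hamilton-Jacobi equations \cite{bokanowski}, \cite{cho}. In its abstract form, due to Sargent and Stachurski \cite[Theorem 5.4]{sargent}, it gives finite convergence provided that each policy operator is order stable, i.e., has a unique fixed point lying above every subsolution and below every supersolution.

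In the second approach, order stability still has to be verified. The sufficient conditions in \cite[Section 2]{sargent} require either convergence of the iterates, or uniqueness together with an order-theoretic fixed point theorem. A discrete maximum principle gives the comparison quickly, but it is the contraction estimate applied at one state, and it leaves existence to a separate tool.

This paper shows that, for the safety backup, one scalar implication supplies both comparison and existence. The implication says that a value is influenced only by smaller values. This is the causality behind Dijkstra's algorithm \cite{dijkstra} and Knuth's generalization of it \cite{knuth}. The closest precedent we know is the work of Andrews and Vladimirsky \cite{andrews}, who establish causality and a Dijkstra-like method for discounted one-player problems in which staying in place is allowed. Our policy evaluation argument adapts that method, and our last step, a count of policies, is Howard's \cite{howard}. What we add is the use of causality to replace the contraction theory in the safety game. The paper makes two contributions.

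\begin{itemize}
\item We give a self-contained proof of \cite[Theorem 3]{source}, including existence and uniqueness of all fixed points involved. It uses no norm, no limit and no fixed point theorem. The whole proof consists of implication (\ref{descent}) and Appendices A--C.
\item We show that $n-1$ improvements suffice on $n$ states, and that this is sharp. For general discounted games, the bound of \cite{hansen} grows as the discount factor approaches one, and exponentially many iterations can occur \cite{friedmann}. A linear bound is known for a Boolean form of safety policy iteration \cite{schmalz}; we know of none for the discounted real-valued form.
\end{itemize}

\section{Preliminaries}

\subsection{Safety Operators}

We work in the tabular setting of \cite[Theorem 3]{source} and drop the subscript $h$ used there. The system is
\begin{equation}
x_{t+1}=f(x_t,u_t,a_t),
\end{equation}
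with states, controls and disturbances in nonempty finite sets $\mathcal S$, $\mathcal U$ and $\mathcal A$. Put $n=|\mathcal S|$. A function $h:\mathcal S\to\mathbb R$ is given, and $x$ is safe if $h(x)\ge0$. A policy is a map $\pi:\mathcal S\to\mathcal U$. The \emph{$\pi$-successors} of $x$ are the states $f(x,\pi(x),a)$ with $a\in\mathcal A$. Inequalities between functions on $\mathcal S$ are pointwise.

\begin{definition}[safety operators]
Fix $0<\gamma<1$. For $x\in\mathcal S$ and $v\in\mathbb R$, let
\begin{equation}
g_x(v)=(1-\gamma)h(x)+\gamma\min\{h(x),v\}.
\end{equation}
For $V:\mathcal S\to\mathbb R$, let
\begin{align}
[T^\pi V](x)&=g_x\Big(\min_{a\in\mathcal A}V(f(x,\pi(x),a))\Big),\\
[TV](x)&=g_x\Big(\max_{u\in\mathcal U}\min_{a\in\mathcal A}V(f(x,u,a))\Big).
\end{align}
\end{definition}

Each $g_x$ is nondecreasing and at most $h(x)$. In particular, $T^\pi V\le TV$, with equality if $\pi$ picks a maximizing $u$ at each state. We call $\pi$ \emph{greedy} for $V$ whenever $T^\pi V=TV$.

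\subsection{Safety Policy Iteration}

Algorithm \ref{alg} is the iteration of \cite{source}. The maximizers of $T^\pi V_k$ over $\pi$, which appear in the improvement step there, are exactly the greedy policies for $V_k$.

\begin{algorithm}[ht]
\caption{Safety policy iteration \cite{source}}
\label{alg}
\KwIn{any policy $\pi_0$.}
\For{$k=0,1,2,\ldots$}{
Find $V_k$ with $T^{\pi_k}V_k=V_k$.

Let $\pi_{k+1}$ be any greedy policy for $V_k$.
}
\end{algorithm}

\section{Monotone Convergence by Descent}

The argument rests on the following \emph{descent property}:
\begin{equation}
\label{descent}
g_x(v)<g_x(w)\ \Longrightarrow\ v<w\ \text{ and }\ v<g_x(v).
\end{equation}
Indeed, the premise says that $\min\{h(x),v\}<\min\{h(x),w\}$. Hence $v<w$ and $v<h(x)$, and so $g_x(v)=(1-\gamma)h(x)+\gamma v>v$.

Thus a strict inequality at a state is inherited from a successor of strictly lower value. Since this cannot continue forever in a finite set, we obtain a comparison principle. The proofs of the numbered results are collected in the Appendix.

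\begin{proposition}[comparison]
\label{comparison}
If $W\le T^\pi W$ and $T^\pi V\le V$, then $W\le V$.
\end{proposition}

Read in the other direction, (\ref{descent}) says that lowering one value to $c$ cannot push any backup down to $c$ or below. The values of a policy can therefore be settled from the lowest upward.

\begin{proposition}[policy evaluation]
\label{evaluation}
Each $T^\pi$ has exactly one fixed point, denoted $V^\pi$.
\end{proposition}

Algorithm \ref{alg} is thus well defined, with $V_k=V^{\pi_k}$. The next theorem contains \cite[Theorem 3]{source}.

\begin{theorem}[monotone convergence]
\label{main}
The operator $T$ has exactly one fixed point, namely $V^*=\max_\pi V^\pi$. Every run of Algorithm \ref{alg} satisfies
\begin{equation}
\label{sandwich}
V_k\le TV_k\le V_{k+1}\le V^*\qquad(k\ge0),
\end{equation}
and $V_k=V^*$ for all sufficiently large $k$.
\end{theorem}

\begin{remark}[no hidden contraction]
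The proof uses only that $g_x$ is nondecreasing, is at most $h(x)$, and satisfies (\ref{descent}). If $h$ is integer-valued, the rounded backup $\lceil g_x\rceil$ has the same three properties, so the proof applies to it word for word. The rounded operators are discontinuous, and hence are not contractions in any norm.
\end{remark}

\begin{remark}[limitation]
We use that $\mathcal S$ is finite and that disturbances enter through a minimum. Both belong to the setting of \cite[Theorem 3]{source}. Contraction arguments also handle infinite state spaces and expectations over successors, which we do not treat.
\end{remark}

\section{Iteration Bound and Maximal Robust Invariant Set}

The results of this section are not needed for Theorem \ref{main}. The first comes from following the lowest incorrect entry of $V_k$. Each improvement moves it past at least one value of $V^*$.

\begin{theorem}[iteration bound]
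\label{bound}
If $V^*$ takes $d$ distinct values, then every run of Algorithm \ref{alg} has $V_{d-1}=V^*$. In particular, $V_{n-1}=V^*$.
\end{theorem}

In \cite{source}, the limit $V^*$ is identified with the maximal robust invariant set by taking $\gamma$ close to one. Some such condition is needed, since a fixed discount can overlook a late violation \cite{theiler}. We give an explicit one.

\begin{definition}[undiscounted values and invariant sets]
Let $x_t^{\pi,\mu}$ be the trajectory from $x$ under $\pi$ and a disturbance policy $\mu:\mathcal S\to\mathcal A$. Put
\begin{equation}
\bar V^\pi(x)=\min_\mu\min_{t\ge0}h(x_t^{\pi,\mu}),\qquad \bar V^*=\max_\pi\bar V^\pi.
\end{equation}
The robust invariant set of $\pi$ is $S_r^\pi=\{\bar V^\pi\ge0\}$, and the maximal one is $S_r^*=\{\bar V^*\ge0\}$.
\end{definition}

\begin{proposition}[exact identification]
\label{exact}
Let $\varepsilon=(1-\gamma^{n-1})(\max h-\min h)$. For every $\pi$,
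\begin{equation}
\label{error}
\bar V^\pi\le V^\pi\le\bar V^\pi+\varepsilon,\qquad
\bar V^*\le V^*\le\bar V^*+\varepsilon.
\end{equation}
If $\varepsilon<|h(x)|$ at every unsafe state $x$, then $\{V_k\ge0\}=S_r^{\pi_k}$ for all $k$, and
\begin{equation}
S_r^{\pi_0}\subseteq S_r^{\pi_1}\subseteq\cdots\subseteq S_r^{\pi_{n-1}}=S_r^*.
\end{equation}
\end{proposition}

\section{Example}

We show that $n-1$ improvements can be necessary, even with a single disturbance value. Let $n\ge3$ and $(1-\gamma)(n-1)<1$. Take $\mathcal S=\mathcal U=\{0,\ldots,n-1\}$, $h(i)=i$, $\pi_0\equiv0$ and
\begin{equation}
f(i,u,a)=\begin{cases}u,&u\le i-2\ \text{ or }\ i=n-1,\\ i,&\text{otherwise.}\end{cases}
\end{equation}
Every state can stay in place, so $V^*=h$.

We claim that, for $0\le k\le n-2$, the policy $\pi_k$ holds the states $i\le\min\{k+1,n-2\}$ in place and sends all others to $k$. This is true for $k=0$. Suppose it is true for some $k\le n-3$. Then $V_k(i)=i$ at the held states, and at the others
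\begin{equation}
V_k(i)=k+(1-\gamma)(i-k)\in(k,k+1).
\end{equation}
The held states strictly prefer to stay. Each other state strictly prefers the successor $k+1$ if it is available. It is unavailable only to state $k+2$, when $k+2\le n-2$, and that state strictly prefers staying to any move to a state $j\le k$. This proves the claim for $k+1$. Finally, $\pi_{n-2}$ sends $n-1$ to $n-2$, so $V_{n-2}\ne V^*$.

\section{Conclusion}

A discounted safety value is influenced only by smaller values. We have used this fact in place of contraction to give a finite, elementary proof that safety policy iteration converges monotonically. It has also yielded a sharp bound of $n-1$ improvements, which does not deteriorate when the discount factor is taken close enough to one to identify the maximal robust invariant set.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{comparison}}

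Suppose not. Among the states with $V(x)<W(x)$, choose $x$ with $V(x)$ least. Let $y$ minimize $V$ over the $\pi$-successors of $x$. The two hypotheses give
\begin{equation}
g_x(V(y))\le V(x)<W(x)\le g_x(W(y)).
\end{equation}
By (\ref{descent}), $V(y)<W(y)$ and $V(y)<V(x)$. This contradicts the choice of $x$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{evaluation}}

Uniqueness follows from Proposition \ref{comparison}. For existence, start with $V=h$, so that $T^\pi V\le V$. While some state has $[T^\pi V](x)<V(x)$, choose such an $x$ with $c=[T^\pi V](x)$ least, and lower $V(x)$ to $c$.

This step raises no entry of $T^\pi V$, so $T^\pi V\le V$ persists. If an entry $[T^\pi V](z)$ drops, it drops to $g_z(c)$, which exceeds $c$ by (\ref{descent}). Hence the successive numbers $c$ never decrease, and no state is lowered twice. After at most $n$ steps, $T^\pi V=V$. \hfill$\blacksquare$

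\subsection{Proof of Theorem \ref{main}}

We have
\begin{equation}
V_k=T^{\pi_k}V_k\le TV_k=T^{\pi_{k+1}}V_k,
\end{equation}
so Proposition \ref{comparison} gives $V_k\le V_{k+1}$. Applying $T^{\pi_{k+1}}$ to this inequality gives $TV_k\le V_{k+1}$. There are finitely many policies, so the nondecreasing sequence $V_k$ is eventually equal to some $V^*$. This proves (\ref{sandwich}), which for large $k$ reads $TV^*=V^*$.

Let $V$ be any fixed point of $T$. For every $\pi$ we have $T^\pi V\le V$, so $V^\pi\le V$ by Proposition \ref{comparison}. If $\pi$ is greedy for $V$, then $T^\pi V=V$, so $V^\pi=V$. Hence $V=\max_\pi V^\pi$, and the fixed point is unique. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{bound}}

Suppose $V_K\ne V^*$. By (\ref{sandwich}), for each $k\le K$ we can define
\begin{equation}
m_k=\min\{V_k(x)\mid V_k(x)<V^*(x)\}.
\end{equation}
Let $x_k$ attain this minimum, and let $v_k$ be the least value of $V_k$ on the $\pi_k$-successors of $x_k$. Then $g_{x_k}(v_k)=m_k<[TV^*](x_k)$, so $v_k<m_k$ by (\ref{descent}). Entries of $V_k$ below $m_k$ agree with $V^*$. Therefore $v_k$ is a value of $V^*$.

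Next we show that $m_{k-1}\le v_k$ for $1\le k\le K$. Write $x=x_k$, let $\sigma$ be greedy for $V^*$, and let $z$ minimize $V_{k-1}$ over the $\sigma$-successors of $x$. Since $T^\sigma V_{k-1}\le TV_{k-1}\le V_k$,
\begin{equation}
g_x(V_{k-1}(z))\le g_x(v_k)<V^*(x)\le g_x(V^*(z)).
\end{equation}
The outer terms give $V_{k-1}(z)<V^*(z)$, so $m_{k-1}\le V_{k-1}(z)$. Also $v_k<m_k\le h(x)$, so $g_x(w)>g_x(v_k)$ for every $w>v_k$. The first inequality therefore gives $V_{k-1}(z)\le v_k$, as required.

Altogether,
\begin{equation}
v_0<m_0\le v_1<\cdots\le v_K<m_K<V^*(x_K).
\end{equation}
Thus $V^*$ takes at least $K+2$ distinct values, and $K\le d-2$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{exact}}

A shortest path along $\pi$-successors repeats no state. It therefore has at most $n-1$ steps and is produced by some disturbance policy. Hence $\bar V^\pi(x)$ is the minimum of $h$ over the states reachable from $x$ along $\pi$-successors. In particular, $\bar V^\pi(x)\le h(x)$, and $\bar V^\pi(x)\le\bar V^\pi(y)$ for every $\pi$-successor $y$. It follows that $\bar V^\pi\le T^\pi\bar V^\pi$, and Proposition \ref{comparison} gives $\bar V^\pi\le V^\pi$.

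Put $H=\max h$. For every $\pi$-successor $y$ of $x$, the fixed point equation gives $H-V^\pi(x)\ge\gamma(H-V^\pi(y))$. Apply this along a shortest path to a state $z$ with $h(z)=\bar V^\pi(x)$. Since $V^\pi(z)\le h(z)$, we get
\begin{equation}
H-V^\pi(x)\ge\gamma^{n-1}\big(H-\bar V^\pi(x)\big),
\end{equation}
and so $V^\pi\le\bar V^\pi+\varepsilon$. Maximizing over $\pi$ completes (\ref{error}).

Each value of $\bar V^\pi$ or $\bar V^*$ is a value of $h$. Under the stated condition, a negative one stays negative when $\varepsilon$ is added. Hence $\{V^\pi\ge0\}=S_r^\pi$ and $\{V^*\ge0\}=S_r^*$. Theorems \ref{main} and \ref{bound} now give the chain of inclusions. \hfill$\blacksquare$

\end{document}
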